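# Optimal Watermarking Lengths for Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

An owner who poisons a dataset for a legitimate purpose can add a keyed watermark so that authorized users recognize the poisoned samples. For data dimension $d$ and watermark budget $\epsilon_w$, Zhu, Yu and Gao proved that length $\Theta(\sqrt d/\epsilon_w)$ suffices for post-poisoning watermarking and length $\Theta(1/\epsilon_w^2)$ for poisoning-concurrent watermarking. They left necessary conditions open. We determine the optimal length, with its leading constant as $\epsilon_w\to0$. It is the same in both modes and does not depend on $d$.

At error level $\omega$, with $z_\omega$ the upper Gaussian quantile, the optimal length is $z_\omega^2/\epsilon_w^2$ for linear detectors. For universal watermarks with unrestricted detectors it is $z_\omega^2/(\pi\epsilon_w)^2$, attained by an explicit cosine detector. To separate all of $N\ge2d$ samples linearly, the optimal worst-case length is $2\log N/\epsilon_w^2$ when $\epsilon_w=N^{-o(1)}$, even if the key is fitted to the dataset. Finally, the optimal watermark changes the loss of a norm-bounded network by a factor $1+O(d^{-1/2})$, whereas a watermark of the earlier post-poisoning length can increase the poisoning risk by a constant.

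## 1 Introduction

Data poisoning has protective uses: unlearnable examples deter unauthorized training [8], and backdoors certify dataset ownership [11]. Authorized users then need a reliable way to tell which samples were poisoned. Zhu, Yu and Gao [1] proposed perturbing $q$ coordinates of each sample by a secret watermark. The watermark is added either after the poison (*post-poisoning*) or in place of the poison on those coordinates (*poisoning-concurrent*). Their main result certifies detection and poisoning utility at length $\Theta(\sqrt d/\epsilon_w)$ in the first mode, and between $\Theta(1/\epsilon_w^2)$ and $O(\sqrt d/\epsilon_p)$ in the second, where $\epsilon_p$ is the poisoning budget.

These conditions are only sufficient. In this paper we find the optimal lengths.

| Guarantee | Post-poisoning in [1] | Concurrent in [1] | Optimal length, both modes |
|---|---|---|---|
| Error $\omega$, linear detector | $O(\sqrt{d\log(1/\omega)}/\epsilon_w)$ | $O(\log(1/\omega)/\epsilon_w^2)$ | $(1+o(1))\,z_\omega^2/\epsilon_w^2$ |
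| Error $\omega$, universal watermark, any detector | as above | as above | $(1+o(1))\,z_\omega^2/(\pi\epsilon_w)^2$ |
| All $N\ge 2d$ samples, linear detector | $O(\sqrt{d\log N}/\epsilon_w)$ | $O(\log N/\epsilon_w^2)$ | $(2+o(1))\log N/\epsilon_w^2$ |

Removing the factor $\sqrt d$ is simple: the key should vanish outside the watermarked coordinates, as it already does in the concurrent construction of [1]. Section 4.1 proves that no linear scheme improves on this. Section 4.2 gives a nonlinear detector that shortens the same watermark by a factor $\pi^2$, on every data distribution, and shows that this is optimal. Section 4.3 constructs a dataset, of size linear in $d$, on which fitting the key to the data gains nothing to first order.

Section 5 treats poisoning utility. The bounds of [1] contain the loss of a trained network under random noise, and that term is not bounded there. We give a guarantee without this term and show that the length restriction it imposes is necessary.

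## 2 Related Work

**Watermarking.** Our model is that of [1], and we know of no later improvement of its length bounds. Correlation detection of a random additive pattern goes back to spread-spectrum watermarking [5]. Merhav and Sabbag [13] optimize error exponents for stochastic hosts, whereas our hosts are arbitrary bounded vectors. Quantization methods [4] use host-dependent watermarks; see Remark 4.4.

**Cosine densities.** The squared cosine minimizes Fisher information on an interval [9], and cosines are also behind the autocorrelation bound of Boas and Kac [3]. In work on the Komlós problem, Akbas and Sra [2] bound the distance between the product cosine density and its translates, crediting the use of that density to Smirnov and Vershynin. Our lower bound for unrestricted detectors is a direct application of their inequality. Our contribution to that result is the matching detector, which shows that no distribution on the cube is asymptotically harder.

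**Polytopes and hashing.** The convex hull of $N$ random sign vectors and their negatives contains a constant multiple of $[-1,1]^d\cap\sqrt{\log(N/d)}B_2^d$ [6, 12]. This gives a length lower bound of order $\log(N/d)/\epsilon_w^2$, which has no growing logarithm when $N=O(d)$. We obtain $\log N$ from a structured dataset. It uses polynomial hashing [10], in the form used for deterministic sketching in [15], together with the net argument of [7]. Lemma B.2 is a sharp-exponent form of the Rademacher tail bounds in [14], and Corollary 4.5 uses pessimistic estimators [16].

## 3 Preliminaries

### 3.1 Data Poisoning

An attack maps $x$ to $x'=x+\delta_x^p$ with $\|\delta^p_x\|_\infty\le\epsilon_p$. Clean and poisoned samples lie in $[0,1]^d$. If poisoned samples may leave the cube, rescaling gives our detection upper bounds with $\epsilon_w/(1+2\epsilon_p)$ in place of $\epsilon_w$.

Labels are $\pm1$, the loss is $\mathcal L(\mathcal F(x),y)=\log(1+e^{-y\mathcal F(x)})$, and $\mathcal R$ denotes population or empirical risk. As in [1], a poisoned distribution $\mathcal D'$ is *$(\lambda,\mu)$-effective* on a class $\mathcal H$ if every $\mathcal F\in\mathcal H$ with $\mathcal R(\mathcal D',\mathcal F)\le\mu$ has poisoning objective risk at most $\lambda$.

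### 3.2 Watermarking

Write $\epsilon=\epsilon_w$ and assume $0<\epsilon\le1/4$.

**Schemes.** A scheme of length $q\le d$ draws a key independently of the sample. The key determines:

- a set $\mathcal W\subset[d]$ with $|\mathcal W|\le q$;
- watermarks $\delta_x^w$ supported on $\mathcal W$, with $\|\delta_x^w\|_\infty\le\epsilon$;
- a detector $T:\mathbb R^d\to\{0,1\}$.

In the post-poisoning mode, the attack is fixed before the key and the released sample is $x^w=x'+\delta_x^w$. In the concurrent mode it is $x^w=x+\delta_x^p|_{[d]\setminus\mathcal W}+\delta_x^w$. As in [1], the sum is not clipped.

A *sample-wise* watermark may depend on the sample and its poison. A *universal* watermark $\delta^w$ may not. The scheme is *linear* if $T(\tilde x)=\mathbb I\{\zeta^T\tilde x>\tau\}$ for some key-dependent $\zeta\in\mathbb R^d$ and $\tau\in\mathbb R$.

**Detectability.** A scheme is *$\omega$-detectable* if, for every data distribution and every attack,
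$$\mathrm{FP}:=\mathbb P(T(x)=1)\le\omega,\qquad \mathrm{FN}:=\mathbb P(T(x^w)=0)\le\omega .$$

We say that *the optimal length is $(1+o(1))Q$* if for each $\eta\in(0,1)$ there is $\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$, all $\omega\in(0,1/5]$ and all $d\ge q$, an $\omega$-detectable scheme exists when $q\ge(1+\eta)Q$, and none exists when $q\le(1-\eta)Q$.

**Notation.** Let $\bar\Phi$ be the standard Gaussian upper tail, and define $z_\omega$ by $\bar\Phi(z_\omega)=\omega$. Then $z_\omega^2\sim2\log(1/\omega)$ as $\omega\to0$. Let $\|\zeta\|_{(q)}$ be the sum of the $q$ largest values $|\zeta_j|$. Set
$$I(\epsilon)=\tfrac{1+\epsilon}2\log(1+\epsilon)+\tfrac{1-\epsilon}2\log(1-\epsilon).$$
We have $I(\epsilon)\ge\epsilon^2/2$, and $I(\epsilon)\sim\epsilon^2/2$ as $\epsilon\to0$.

## 4 Soundness of Watermarking

The theorems of this section hold in both modes. All our constructions fix a set $\mathcal W$ of size $q$, draw independent uniform signs $\zeta_j$ for $j\in\mathcal W$, put $\zeta_j=0$ elsewhere, and use $\delta^w=\epsilon\zeta$. Only the detector varies. Proofs are in Appendix B.

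### 4.1 Sample-wise Version

We begin with linear detectors. The lower bounds here allow sample-wise watermarks, while the construction is universal.

**Theorem 4.1** (Linear detectors).

1. The detector $\mathbb I\{\zeta^T(\tilde x-\frac12\mathbf 1)>q\epsilon/2\}$ has $\mathrm{FP},\mathrm{FN}\le e^{-qI(\epsilon)}$.
2. Every $\omega$-detectable linear scheme satisfies $24\,\omega\ge\exp(-qI(\epsilon)-\epsilon\sqrt{12q})$.
3. The optimal length of linear schemes, sample-wise or universal, is $(1+o(1))z_\omega^2/\epsilon^2$.

**Remark 4.2.** Length $2\log(1/\omega)/\epsilon^2$ therefore suffices for post-poisoning watermarking in every dimension. The lower bounds use one fixed distribution and hold for each key separately. They remain valid if the key is designed with full knowledge of that distribution.

### 4.2 Universal Version

We now allow arbitrary detectors. For $\gamma>\epsilon$, let $\psi_\gamma(t)=\cos\frac{\pi(t-1/2)}{1+2\gamma}$. The *cosine detector* outputs $1$ when
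$$\prod_{j\in\mathcal W}\frac{\psi_\gamma(\tilde x_j-\epsilon\zeta_j)}{\psi_\gamma(\tilde x_j)}>1. \tag{1}$$
On clean and released samples, every argument lies in $[-\epsilon,1+\epsilon]$, where $\psi_\gamma>0$. The detector takes $O(q)$ operations and uses no information about the data or the attack.

**Theorem 4.3** (Universal watermarks, arbitrary detectors).

1. The cosine detector has $\mathrm{FP},\mathrm{FN}\le\cos^q\frac{\pi\epsilon}{1+2\gamma}$.
2. For $\omega<1/2$, every $\omega$-detectable universal scheme satisfies $q\epsilon\ge\mathbb E\|\delta^w\|_1\ge z_\omega^2/(\pi^2\epsilon)$.
3. The optimal length of universal schemes is $(1+o(1))z_\omega^2/(\pi\epsilon)^2$. It is attained by the cosine detector with $\gamma=\sqrt\epsilon$.

**Remark 4.4.** Each lower bound needs its restriction. With a sample-wise watermark and a nonlinear detector, length one suffices for real-valued data. One rounds a coordinate to a randomly shifted grid of spacing $\epsilon$ and tests membership in the grid. This is quantization index modulation [4].

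### 4.3 Finite Datasets

Let $\rho$ be $e^{-I(\epsilon)}$ for the linear detector and $\cos\frac{\pi\epsilon}{1+2\gamma}$ for the cosine detector.

**Corollary 4.5** (One key for a dataset or a distribution). For any $N$ samples and their poisons, one can find deterministically, in $O(Nq)$ operations, a key that misclassifies at most $2N\rho^q$ of the $2N$ clean and released samples. For any distribution and attack, a random key has population errors $\mathrm{FP}+\mathrm{FN}\le2\rho^q/\nu$ with probability at least $1-\nu$.

The second statement needs no samples, whereas Theorem 4.15 of [1] needs $N=\Omega(d)$.

Following Propositions 4.7 and 4.11 of [1], a linear scheme *separates* a dataset if $\zeta^Tx_j^w>\zeta^Tx_i$ for all $i,j\in[N]$. We now let the key and the watermarks depend on the entire dataset. This can help greatly. If $2N\le d$, some $\zeta\ne0$ is constant on all clean and poisoned samples, and post-poisoning length one suffices. The advantage disappears once $N\ge 2d$.

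**Theorem 4.6** (Separating every sample). Let $d\ge2$ and $1\le q\le d$.

1. If $q>\log(2N)/I(\epsilon)$, every dataset with any poisons is separated by a universal linear scheme of length $q$.
2. Suppose that
$$N\ge d+1600\,q^9\lceil\log_2d\rceil^3\exp\big(qI(\epsilon)+\epsilon\sqrt{12q}\big).$$
Then some dataset of size $N$, with the zero poison, is separated by no linear scheme of length $q$, even one that is sample-wise and dataset-dependent.

In particular, let $N\to\infty$ with $N\ge2d$ and $\epsilon=N^{-o(1)}$, and fix $\eta>0$. Then length $(1+\eta)\log N/I(\epsilon)$ suffices whenever it is at most $d$, and length $(1-\eta)\log N/I(\epsilon)$ does not suffice.

## 5 Soundness of Poisoning under Watermarking

Let $\mathcal H_\Lambda$ be the class of functions satisfying
$$|\mathcal F(x)-\mathcal F(\tilde x)|\le\Lambda\|x-\tilde x\|_1/\sqrt d .$$
The normalized ReLU networks of [1] have first-layer width $d_1\ge d$. They belong to this class with $\Lambda=\prod_l\|W^l\|_{1\to1}/\sqrt{d_2\cdots d_{L-1}}$. Estimates of this type drive the utility proofs in [1], with the weight norms absorbed into the constants.

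Write $\mathcal D^w,S^w$ for the released versions of the poisoned distribution $\mathcal D'$ and the poisoned dataset $S'$. Put
$$\Delta=\Lambda q\bar\epsilon/\sqrt d,$$
where $\bar\epsilon=\epsilon_w$ in the post-poisoning mode and $\bar\epsilon=\epsilon_w+\epsilon_p$ in the concurrent mode.

**Theorem 5.1** (Impact of watermarking). Let $\mathcal H\subset\mathcal H_\Lambda$. The following hold for every key.

1. For each $\mathcal F\in\mathcal H$, the ratio $\mathcal L(\mathcal F(x^w),y)/\mathcal L(\mathcal F(x'),y)$ lies in $[e^{-\Delta},e^\Delta]$.
2. If $\mathcal D'$ is $(\lambda,\mu)$-effective on $\mathcal H$, then $\mathcal D^w$ is $(\lambda,e^{-\Delta}\mu)$-effective on $\mathcal H$.
3. If $\mathcal F\in\mathcal H$ minimizes $\mathcal R(S^w,\cdot)$ up to an error $\xi$, then
$$\mathcal R(\mathcal D',\mathcal F)\le e^{2\Delta}\inf_{\mathcal H}\mathcal R(S',\cdot)+e^\Delta\xi+\sup_{\mathcal H}\big[\mathcal R(\mathcal D',\cdot)-\mathcal R(S',\cdot)\big].$$

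The last term is the ordinary generalization gap, which does not involve the watermark. The next result shows that some restriction of the form $\Delta=O(1)$ is needed.

**Proposition 5.2** (Long watermarks can destroy utility). Let $\epsilon_w,\epsilon_p\le1/8$. Put $\epsilon_*=\epsilon_w$ in the post-poisoning mode and $\epsilon_*=\max(\epsilon_w,\epsilon_p)$ in the concurrent mode. Let $M=\Lambda q\epsilon_*/\sqrt d$.

There is a poisoned distribution $\mathcal D'$, arising from each of two attacks, with $\min_{\mathcal H_\Lambda}\mathcal R(\mathcal D',\cdot)\le e^{-M}$ and the following property. For every universal watermark with $q$ entries $\pm\epsilon_w$, under at least one of the two attacks, every minimizer $\mathcal F$ of $\mathcal R(\mathcal D^w,\cdot)$ over $\mathcal H_\Lambda$ has
$$\mathcal R(\mathcal D',\mathcal F)\ge\tfrac12\log2 .$$

**Comparison with the earlier lengths.** Detectability and utility with tolerance $\Delta_0$ hold together, in both modes, for
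$$(1+o(1))\frac{z_\omega^2}{\pi^2\epsilon_w^2}\ \le\ q\ \le\ \frac{\Delta_0\sqrt d}{\Lambda\bar\epsilon}.$$
The left end is sharp, and the right end has the correct order.

At the left end, post-poisoning gives $\Delta=(1+o(1))\Lambda z_\omega^2/(\pi^2\epsilon_w\sqrt d)$. By Theorem 4.3(2), no detectable universal watermark has asymptotically smaller expected $\ell_1$ norm.

At the post-poisoning length $\sqrt{2d\log(1/\omega)}/\epsilon_w$ of [1], Proposition 5.2 applies with $M=\Lambda\sqrt{2\log(1/\omega)}$, however large $d$ is. This does not contradict Theorem 5.2 of [1], whose random-noise term need not be small. It shows that shortening the watermark is necessary for an unconditional utility guarantee.

## 6 Numerical Illustration

The table evaluates the non-asymptotic bounds at $\epsilon_w=16/255$ and $\omega=10^{-3}$. These are values of formulas, not experimental results.

| Length | $d=3072$ | $d=150528$ |
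|---|---|---|
| Sufficient in [1], post-poisoning | 3284 (exceeds $d$) | 22984 |
| Sufficient in [1], concurrent | 3510 (exceeds $d$) | 3510 |
| Sufficient by Theorem 4.3(1), $\gamma=2\epsilon$, both modes | 555 | 555 |
| Necessary by Theorem 4.3(2) | 246 | 246 |

## 7 Conclusion

Post-poisoning and poisoning-concurrent watermarking have the same optimal length. We determined it for linear detectors, for universal watermarks with arbitrary detectors, and for linear separation of a whole dataset.

**Limitations and future work.** Our lower bounds are worst-case, and particular datasets may admit shorter watermarks. The constants at fixed $\omega$ are sharp only as $\epsilon_w\to0$. The final statement of Theorem 4.6 does not cover $d/2<N<2d$ or polynomially small budgets. Proposition 5.2 concerns the risk criterion of [1], rather than a specific poisoning objective. We do not study clipping or removal attacks.

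## Appendix A. Symbol Table

| Notation | Meaning |
|---|---|
| $d,\ q,\ N$ | Dimension, watermarking length, sample size |
| $\epsilon=\epsilon_w,\ \epsilon_p$ | Watermarking and poisoning budgets |
| $x,\ x',\ x^w$ | Clean, poisoned and released sample |
| $\zeta,\ \mathcal W$ | Key vector, watermarked coordinates |
| $\sigma$ | Vector of independent uniform signs |
| $\Vert\zeta\Vert_{(q)}$ | Sum of the $q$ largest absolute entries of $\zeta$ |

## Appendix B. Proofs

### B.1 Auxiliary Lemmas

We use the Berry–Esseen theorem in the following form. Let $Z=\sum_j a_j\sigma_j$ with $|a_j|\le\alpha$ and $V=\sum_j a_j^2>0$. Then the probability of any half-line under $Z$ differs from its probability under $N(0,V)$ by at most $\alpha/\sqrt V$.

**Lemma B.1.** Let $Z=\sum_j a_j\sigma_j$ with $|a_j|\le\alpha$, where $\alpha>0$, and let $V=\sum_ja_j^2$. If $\tau>0$ and $\tau\ge z\sqrt V$, then
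$$\mathbb P(Z\ge\tau)\le\bar\Phi(z)+\sqrt\alpha+\alpha/\tau^2 .$$

*Proof.* Use Berry–Esseen if $V\ge\alpha$, and Chebyshev's inequality otherwise. ∎

**Lemma B.2.** For $0<e\le1/2$, $a\in\mathbb R^n$ and $q\le n$,
$$\mathbb P\big(a^T\sigma\ge e\|a\|_{(q)}\big)\ge\tfrac1{12}\exp\big(-qI(e)-e\sqrt{12q}\big).$$

*Proof.* We may assume $a\ne0$ and $a_1\ge\dots\ge a_n\ge0$. Under $\mathbb Q$, let the signs be independent, with mean $e$ for $j\le q$ and mean zero otherwise. Then $Y=a^T\sigma-e\|a\|_{(q)}$ is centered under $\mathbb Q$.

Each nonzero centered summand has kurtosis at most $(1+3e^2)/(1-e^2)\le3$. Hence $\mathbb E_{\mathbb Q}Y^4\le3(\mathbb E_{\mathbb Q}Y^2)^2$, and Hölder's inequality gives $(\mathbb E_{\mathbb Q}|Y|)^2\ge\mathbb E_{\mathbb Q}Y^2/3$. Let $E=\{Y\ge0\}$. Since $\mathbb E_{\mathbb Q}|Y|=2\mathbb E_{\mathbb Q}Y_+$, Cauchy–Schwarz yields $\mathbb Q(E)\ge1/12$.

Under $\mathbb Q$, the log-likelihood ratio $L=\log\frac{d\mathbb Q}{d\mathbb P}=\sum_{j\le q}\log(1+e\sigma_j)$ has mean $qI(e)$. Its variance is $q(1-e^2)\operatorname{artanh}^2e\le qe^2$. By Cauchy–Schwarz,
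$$\mathbb E_{\mathbb Q}[L\mid E]\le qI(e)+e\sqrt{12q}.$$
Finally, Jensen's inequality gives $\mathbb P(E)\ge\mathbb Q(E)\exp(-\mathbb E_{\mathbb Q}[L\mid E])$. ∎

**Lemma B.3.** Let $g$ be a score, positive at the arguments below. Suppose that for every $t\in[0,1]$ and a uniform sign $s$,
$$\mathbb E_s\,g(t,s)\le\rho,\qquad\mathbb E_s\,g(t+\epsilon s,s)^{-1}\le\rho. \tag{2}$$
Then the detector $\mathbb I\{\prod_{j\in\mathcal W}g(\tilde x_j,\zeta_j)>1\}$ has $\mathrm{FP},\mathrm{FN}\le\rho^q$, and both conclusions of Corollary 4.5 hold for it.

*Proof.* On $\mathcal W$, a released sample has coordinates $t_j+\epsilon\zeta_j$. Here $t_j=x_j'$ in the post-poisoning mode and $t_j=x_j$ in the concurrent mode. In both cases $t_j\in[0,1]$ is independent of the key. Condition on the sample. Apply Markov's inequality to the product for FP, and to its reciprocal for FN. A further application of Markov's inequality, over the key, gives the population statement.

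For a dataset, take $\mathcal W=[q]$ and define
$$\Psi_k=\rho^{q-k}\sum_{i=1}^N\Big[\prod_{j\le k}g(x_{ij},\zeta_j)+\prod_{j\le k}g(t_{ij}+\epsilon\zeta_j,\zeta_j)^{-1}\Big].$$
By (2), one of the two choices of $\zeta_{k+1}$ gives $\Psi_{k+1}\le\Psi_k$. It can be found in $O(N)$ operations by storing the partial products. Each misclassified sample contributes at least $1$ to $\Psi_q$, and $\Psi_q\le\Psi_0=2N\rho^q$. ∎

### B.2 Proofs of the Results in Section 4.1

**Proof of Theorem 4.1(1).** Let $b=\operatorname{artanh}\epsilon$ and $g(t,s)=\exp(b[s(2t-1)-\epsilon])$. Then
$$g(t+\epsilon s,s)^{-1}=\exp(-b[s(2t-1)+\epsilon]).$$
Both expectations in (2) are at most $e^{-b\epsilon}\cosh b=e^{-I(\epsilon)}$. The product detector is the stated linear detector, so Lemma B.3 applies. ∎

**Proof of Theorem 4.1(2).** Take $x=(\mathbf 1+\sigma)/2$ and the zero poison, for which the two modes coincide. Fix a key. If $\zeta=0$, then $\mathrm{FP}+\mathrm{FN}=1$. Otherwise, rescale $(\zeta,\tau)$ so that $\epsilon\|\zeta\|_{(q)}=1$.

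Every admissible watermark satisfies $\zeta^T\delta^w_x\le1$. With $Z=\zeta^T\sigma$ and $\tau'=2\tau-\zeta^T\mathbf 1$, we obtain
$$\mathrm{FP}+\mathrm{FN}\ge1-C,\qquad C:=\mathbb P(\tau'-2<Z\le\tau'). \tag{3}$$
The interval in (3) misses at least one of $[1,\infty)$ and $(-\infty,-1]$. By symmetry, $1-C\ge\mathbb P(Z\ge1)$. Apply Lemma B.2 and average over the key. ∎

**Proof of Theorem 4.1(3).** We first derive two Gaussian estimates.

For our scheme, conditionally on the sample, each error probability is at most
$$\mathbb P\Big(\sum_{j\in\mathcal W}\epsilon(2t_j-1)\sigma_j\ge q\epsilon^2\Big)$$
for some $t_j\in[0,1]$. Lemma B.1, with $\alpha=\epsilon$ and $V\le q\epsilon^2$, gives
$$\mathrm{FP},\mathrm{FN}\le\bar\Phi(\epsilon\sqrt q)+\sqrt\epsilon+\epsilon/(q\epsilon^2)^2. \tag{4}$$

For an arbitrary linear scheme, return to (3) and order the entries so that $|\zeta_1|\ge|\zeta_2|\ge\cdots$. There are three cases.

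- Suppose $|\zeta_1|\ge1$. Flipping $\sigma_1$ moves $Z$ by at least $2$, so $C\le1/2$.
- Suppose $|\zeta_1|<1$ and $\|\zeta\|_2\ge6$. Berry–Esseen gives $C\le\frac2{6\sqrt{2\pi}}+\frac26<\frac12$.
- Suppose $|\zeta_1|<1$ and $\|\zeta\|_2<6$. Put $k=\lfloor\epsilon^{-1/2}\rfloor$ and $V=\sum_{j>k}\zeta_j^2$. Then $1=\epsilon\|\zeta\|_{(q)}\le\sqrt\epsilon+\epsilon\sqrt{qV}$, so
$$V^{-1/2}\le z:=\epsilon\sqrt q/(1-\sqrt\epsilon).$$
Moreover, $|\zeta_j|\le6\epsilon^{1/4}$ for $j>k$. Condition on the first $k$ signs and apply Berry–Esseen to the others. A centered Gaussian gives the most mass to the centered interval of a given length, so $C\le1-2\bar\Phi(z)+12\epsilon^{1/4}z$.

Thus every key satisfies
$$\mathrm{FP}+\mathrm{FN}\ge\min\big\{\tfrac12,\ 2\bar\Phi(z)-12\epsilon^{1/4}z\big\}. \tag{5}$$

Fix $\eta$. If the uniform claim failed, it would fail along a sequence with $\epsilon\to0$ and $\omega\to\omega_*\in[0,1/5]$. For sufficiency it is enough to consider $q=\lceil(1+\eta)z_\omega^2/\epsilon^2\rceil$, since a scheme may leave coordinates unused.

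Suppose $\omega_*=0$, so that $z_\omega^2\sim2\log(1/\omega)$. Part (1) gives errors at most $\omega$ eventually. For $q\le(1-\eta)z_\omega^2/\epsilon^2$, part (2) would require $24\omega\ge\omega^{1-\eta+o(1)}$, which eventually fails.

Suppose $\omega_*>0$. The right side of (4) tends to $\bar\Phi(\sqrt{1+\eta}\,z_{\omega_*})<\omega_*$. For $q\le(1-\eta)z_\omega^2/\epsilon^2$, the right side of (5) has lower limit at least
$$\min\big\{\tfrac12,\ 2\bar\Phi(\sqrt{1-\eta}\,z_{\omega_*})\big\}>2\omega_*.$$
In both cases the claim holds eventually along the sequence, a contradiction. ∎

### B.3 Proofs of the Results in Section 4.2

**Proof of Theorem 4.3(1).** Write
$$\beta=\frac{\pi}{1+2\gamma},\qquad\theta=\beta\epsilon,\qquad u(t)=\tan\theta\,\tan\big(\beta(t-\tfrac12)\big).$$
Since $\beta/2+\beta\gamma=\pi/2$ and the tangent is convex on $[0,\pi/2)$, every $t\in[0,1]$ satisfies
$$|u(t)|\le\frac{\tan(\beta\epsilon)}{\tan(\beta\gamma)}\le\frac\epsilon\gamma<1 .$$
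For $g(t,s)=\psi_\gamma(t-\epsilon s)/\psi_\gamma(t)$, the addition formula gives
$$g(t,s)=(1+su(t))\cos\theta,\qquad g(t+\epsilon s,s)^{-1}=(1-su(t))\cos\theta. \tag{6}$$
Both expectations in (2) therefore equal $\cos\theta$, for every $t$. Apply Lemma B.3. ∎

**Proof of Theorem 4.3(2).** We use the following result, stated after translating the cube.

> **Proposition** (Akbas and Sra [2, Proposition 2.6], with $C=1/2$). Let $f(x)=\prod_{j=1}^d2\sin^2(\pi x_j)$ on $[0,1]^d$, and $f=0$ elsewhere. If $\|h\|_\infty\le1/2$, then $\|f-f(\cdot-h)\|_{L^1}\le2-4\bar\Phi(\pi\|h\|_2)$.

Draw clean data from $f$ and use the zero poison. For each key and any detector,
$$\mathrm{FP}+\mathrm{FN}\ge1-\tfrac12\|f-f(\cdot-\delta^w)\|_{L^1}\ge2\bar\Phi(\pi\|\delta^w\|_2)\ge2\bar\Phi\big(\pi\sqrt{\epsilon\|\delta^w\|_1}\big).$$
The function $t\mapsto\bar\Phi(\pi\sqrt{\epsilon t})$ is convex and decreasing. Averaging over the key gives $\omega\ge\bar\Phi(\pi\sqrt{\epsilon\,\mathbb E\|\delta^w\|_1})$, which is the claim. ∎

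**Proof of Theorem 4.3(3).** Necessity is part (2). For sufficiency, take $\gamma=\sqrt\epsilon$, so that $\theta\sim\pi\epsilon$. By (6), conditionally on the sample, each error probability is at most
$$\mathbb P\Big(\cos^q\theta\prod_{j\in\mathcal W}(1+\sigma_ju_j)\ge1\Big)\qquad\text{for some }|u_j|\le\sqrt\epsilon .$$
Put $a_j=\operatorname{artanh}u_j$, $\alpha=\operatorname{artanh}\sqrt\epsilon$, $V=\sum_j a_j^2$ and $\kappa=1-\alpha^2/6$. We have
$$\log(1+\sigma_ju_j)=\sigma_ja_j-\log\cosh a_j .$$
Also $\log\cosh a_j\ge a_j^2/2-a_j^4/12\ge\kappa a_j^2/2$ and $-\log\cos\theta\ge\theta^2/2$. The event above therefore implies
$$\sum_j\sigma_ja_j\ge\tau:=\tfrac12(q\theta^2+\kappa V).$$

By the arithmetic–geometric mean inequality, $\tau\ge\theta\sqrt{\kappa q}\sqrt V$, whatever the sample is. Since also $\tau\ge q\theta^2/2$, Lemma B.1 gives
$$\mathrm{FP},\mathrm{FN}\le\bar\Phi(\theta\sqrt{\kappa q})+\sqrt\alpha+4\alpha/(q\theta^2)^2. \tag{7}$$

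Take $q=\lceil(1+\eta)z_\omega^2/(\pi\epsilon)^2\rceil$, and argue along a sequence with $\epsilon\to0$ and $\omega\to\omega_*$ as before. If $\omega_*=0$, part (1) bounds both errors by $e^{-q\theta^2/2}$, which is eventually at most $\omega$. If $\omega_*>0$, the right side of (7) tends to $\bar\Phi(\sqrt{1+\eta}\,z_{\omega_*})<\omega_*$. ∎

### B.4 Proofs of the Results in Section 4.3

Corollary 4.5 follows from Lemma B.3 and the two scores above. Theorem 4.6(1) follows from the corollary, because $2Ne^{-qI(\epsilon)}<1$.

**Proof of Theorem 4.6(2).** We construct $S\subset[0,1]^d$ such that every $\zeta\in\mathbb R^d$ satisfies
$$w(\zeta):=\max_{x\in S}\zeta^Tx-\min_{x\in S}\zeta^Tx\ \ge\ \epsilon\|\zeta\|_{(q)}. \tag{8}$$
This suffices. A watermark raises the score of the minimizing sample by at most $\epsilon\|\zeta\|_{(q)}$, so it cannot lift that score above the largest clean score.

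The idea is to hash the $d$ coordinates into a small number of buckets. A small set of samples controls all the bucket sums. One further sample per coordinate controls the error in recovering that coordinate of $\zeta$ from those sums.

Let $D=\lceil\log_2d\rceil$, and choose a prime $m$ with $q^3D\le m\le2q^3D$. Put
$$\epsilon'=\epsilon(1+1/q)\le\tfrac12,\qquad\nu=\tfrac1{12}\exp\big(-qI(\epsilon')-\epsilon'\sqrt{12q}\big).$$

*Step 1: a net in dimension $m$.* We claim that there is a symmetric set $U\subset\{\pm1\}^m$ with $|U|\le6m^2/\nu$ such that
$$\max_{v\in U}v^Tz\ge\epsilon'\|z\|_{(q)}\qquad\text{for all }z\in\mathbb R^m. \tag{9}$$
By Lemma B.2, each set $\{v\in\{\pm1\}^m:v^Tz\ge\epsilon'\|z\|_{(q)}\}$ has uniform measure at least $\nu$. Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By the Sauer–Shelah lemma, there are at most $(2^m+1)^{m+1}<e^{2m^2}$ distinct such sets.

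A sample of $\lceil2m^2/\nu\rceil$ independent uniform sign vectors misses a given set with probability at most $e^{-2m^2}$. Some sample therefore meets all the sets. Adding its negatives gives $U$.

*Step 2: the dataset.* Choose distinct polynomials $h_1,\dots,h_d$ over $\mathbb F_m$ of degree at most $D$. This is possible because $m^{D+1}\ge d$. Any two of them agree at no more than $D$ points.

Index the coordinates of $\mathbb R^m$ by $\mathbb F_m$. Let $A\subset[-1,1]^d$ consist of the zero vector and two families:

- for each $j\in[d]$, the vector $a^{(j)}$ with $a^{(j)}_j=0$ and
$$a_k^{(j)}=\frac{\#\{t\in\mathbb F_m:h_k(t)=h_j(t)\}}{D}\qquad(k\ne j);$$
- for each $t\in\mathbb F_m$ and $v\in U$, the vector $b^{(t,v)}$ with $b_k^{(t,v)}=v_{h_k(t)}$.

Set $S=\{(\mathbf 1+a)/2:a\in A\}$.

*Step 3: proof of (8).* Fix $\zeta$ and write $w=w(\zeta)$. For each $t$, define the vector of bucket sums $z_t\in\mathbb R^m$ by
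$$z_t(c)=\sum_{k:\,h_k(t)=c}\zeta_k .$$
Because $0\in A$, we have $|\zeta^Ta^{(j)}|\le2w$. Because $\pm b^{(t,v)}\in A$, we have $v^Tz_t=\zeta^Tb^{(t,v)}\le w$ for all $v\in U$. By (9),
$$\|z_t\|_{(q)}\le w/\epsilon'\qquad\text{for every }t. \tag{10}$$
The definition of $a^{(j)}$ gives the identity
$$\sum_{t\in\mathbb F_m}z_t(h_j(t))=m\zeta_j+D\,\zeta^Ta^{(j)}. \tag{11}$$

Let $J$ index the $q$ largest values $|\zeta_j|$. Let $n_t$ be the number of pairs in $J$ whose polynomials agree at $t$. Then $\sum_tn_t\le\binom q2D$.

The list $(h_j(t))_{j\in J}$ consists of at most $q$ distinct values and at most $n_t$ repetitions. Hence
$$\sum_{j\in J}|z_t(h_j(t))|\le(1+n_t)\|z_t\|_{(q)} .$$
Combining this with (10), (11) and $2\le1/\epsilon'$, we get
$$m\|\zeta\|_{(q)}\le\Big(m+\binom q2D\Big)\frac w{\epsilon'}+2qDw\le(m+q^2D)\frac w{\epsilon'}\le m\Big(1+\frac1q\Big)\frac w{\epsilon'}=\frac{mw}\epsilon .$$
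This proves (8).

*Step 4: size.* We have
$$|S|\le d+1+6m^3/\nu\le d+1+576\,q^9D^3\exp\big(qI(\epsilon')+\epsilon'\sqrt{12q}\big).$$
Since $I'=\operatorname{artanh}$ and $\epsilon\le1/4$, replacing $\epsilon'$ by $\epsilon$ lowers the exponent by at most $\frac14\operatorname{artanh}\frac12+\frac14\sqrt{12}<1.01$. Thus $|S|$ is at most the bound in the theorem. Adding arbitrary samples to reach size $N$ preserves (8). ∎

**Proof of the final statement of Theorem 4.6.** Sufficiency is part (1). If $q\le(1-\eta)\log N/I(\epsilon)$, then
$$q=N^{o(1)},\qquad D\le\log_2N,\qquad\epsilon\sqrt{12q}\le\sqrt{24\log N}.$$
The threshold in part (2) is then at most $d+N^{1-\eta+o(1)}$, which is eventually at most $N$. ∎

### B.5 Proofs of the Results in Section 5

Write $\ell(t)=\log(1+e^{-t})$.

**Proof of Theorem 5.1.** In both modes, $\|x^w-x'\|_1\le q\bar\epsilon$. Hence $|\mathcal F(x^w)-\mathcal F(x')|\le\Delta$. The inequality $v/(1+v)\le\log(1+v)$ gives $|\ell'|\le\ell$, so $\log\ell$ is $1$-Lipschitz. This proves (1).

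Taking expectations gives $\mathcal R(\mathcal D',\mathcal F)\le e^\Delta\mathcal R(\mathcal D^w,\mathcal F)$, which proves (2).

For (3), apply (1) twice:
$$\mathcal R(S',\mathcal F)\le e^\Delta\mathcal R(S^w,\mathcal F)\le e^\Delta\Big(\inf_{\mathcal H}\mathcal R(S^w,\cdot)+\xi\Big)\le e^{2\Delta}\inf_{\mathcal H}\mathcal R(S',\cdot)+e^\Delta\xi .$$
Adding the generalization gap completes the proof. ∎

**Proof of Proposition 5.2.** Let $c=\frac12\mathbf 1$ and $r=2q\epsilon_*\le d/4$. Define
$$K=\{u\in\mathbb R^d:\|u\|_1=r,\ \|u\|_\infty\le\tfrac14\}.$$
With probability $1/2$, let $\mathcal D'$ output $(c,+1)$. Otherwise let it output $(c+u,-1)$, where $u$ has a distribution with support $K$.

This distribution arises from the constant attacks $\delta^p=\pm\epsilon_p\mathbf 1$. The corresponding clean distributions are $\mathcal D'\mp\epsilon_p\mathbf 1$, and both lie in the cube.

The released distribution is a translate $\mathcal D'+v$. In the post-poisoning mode, $v=\delta^w$. In the concurrent mode, $v=\delta^w\mp\epsilon_p\mathbf 1_{\mathcal W}$, and the two possible $\ell_1$ norms average to $q\epsilon_*$. Thus, for at least one attack,
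$$r/2\le\|v\|_1\le r,\qquad\|v\|_\infty\le\tfrac14 .$$

Every $\mathcal F\in\mathcal H_\Lambda$ satisfies $\mathcal F(c+v)-\mathcal F(c+v+u)\le\Lambda r/\sqrt d=2M$ for $u\in K$. Since $\ell$ is strictly convex and strictly decreasing,
$$\tfrac12\ell\big(\mathcal F(c+v)\big)+\tfrac12\ell\big(-\mathcal F(c+v+u)\big)\ge\ell(M),$$
with equality only if $\mathcal F(c+v)=M$ and $\mathcal F(c+v+u)=-M$.

The one-hidden-layer ReLU network $x\mapsto M-\Lambda\|x-c-v\|_1/\sqrt d$ attains equality for every $u\in K$. The same argument with $v=0$ shows that $\min_{\mathcal H_\Lambda}\mathcal R(\mathcal D',\cdot)=\ell(M)\le e^{-M}$.

By continuity, every minimizer for $\mathcal D'+v$ equals $-M$ on all of $c+v+K$. Because $\|v\|_1\le r\le d/4$ and $\|v\|_\infty\le1/4$, we can choose $u\in K$ with $u_jv_j\le0$ and $|u_j|\ge|v_j|$ for every $j$. Then $\|u+v\|_1=r-\|v\|_1\le r/2$, and so
$$\mathcal F(c)\le\mathcal F(c+v+u)+\frac{\Lambda r}{2\sqrt d}=0 .$$
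The positive class alone therefore contributes at least $\frac12\ell(0)=\frac12\log2$ to $\mathcal R(\mathcal D',\mathcal F)$. ∎
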